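\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\by}{\mathbf{y}}

\title{\bf A Short Proof of the Convergence Rate of Low-Rank Gaussian Process Prediction with Support Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictive process lowers the cost of Gaussian process regression by working with a small set of knots. The main theorem of Song, Dai and Genton (2025) says that it keeps the convergence rate of the full prediction when the knots are close, in energy distance, to the distribution of the locations. In this paper, a short proof is given. One projection bounds the low-rank error by the penalty of the full prediction, and the mean of that penalty is itself a Bayes risk. The derivative condition of the theorem has to be read quantitatively. The theorem is proved when the derivatives are bounded uniformly, or only on average, and is shown to be false when no bound is imposed. Because uniform bounds force finite rank, an explicit version is also derived for Mat\'ern covariances. It confirms that the recommended number of support points is sufficient.
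\end{abstract}

\section{Introduction}
Gaussian processes (GPs) are a standard model for an unknown function in spatial statistics, computer experiments and machine learning. Consider data $D=\{(x_i,y_i)\}_{i=1}^n$ with
\[
y_i=f(x_i)+\epsilon_i,\qquad i=1,\ldots,n,
\]
where $f\sim\mathrm{GP}(0,c)$, the locations $x_i\sim F$ on $\X\subset\mathbb{R}^d$, and the errors $\epsilon_i\sim\mathcal{N}(0,\tau^2)$ are all independent. The conditional mean of $f(x)$ given $D$ is
\begin{equation}
\hat f_c(x)=\mathbf{c}(x)^\top(\bC+\tau^2\mathbf{I}_n)^{-1}\by, \label{eq:full}
\end{equation}
where $\mathbf{c}(x)=\{c(x,x_i)\}_{i=1}^n$ and $\bC=\{c(x_i,x_j)\}_{i,j=1}^n$. Computing it takes $O(n^3)$ operations.

The predictive process (Banerjee et al., 2008) chooses knots $D_k^*=\{x_j^*\}_{j=1}^k$ and replaces $c$ in \eqref{eq:full} with $\tilde c(x,x')=\mathbf{c}^*(x)^\top\bC^{*-1}\mathbf{c}^*(x')$. Here $\mathbf{c}^*$ and $\bC^*$ are formed from the knots, and a pseudoinverse is used if necessary. The resulting prediction $\tilde f_c$ takes $O(nk^2)$ operations.

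Both predictions are kernel ridge regressions. Let $\Hc$ be the reproducing kernel Hilbert space of $c$, with inner product $\langle\cdot,\cdot\rangle$ and squared norm $J$. Then $\hat f_c$ minimizes
\[
L(\eta)=\frac1n\sum_{i=1}^n\{y_i-\eta(x_i)\}^2+\lambda J(\eta),\qquad \lambda=\tau^2/n,
\]
over $\Hc$, and $\tilde f_c$ minimizes it over $\Hc_k^*=\mathrm{span}\{c(\cdot,x_j^*)\}_{j=1}^k$.

Several arguments show that such a restriction preserves the convergence rate. Gu and Kim (2002) and Gu (2013, Chapter 9) treated random knots. They analyze a linear approximation to the estimator, bound its distance to the estimator, project onto $\Hc_k^*$, and estimate the resulting cross terms. Meng et al.\ (2020) adapted this scheme to space-filling knots with the Koksma--Hlawka inequality. Rudi et al.\ (2015) used concentration inequalities for random operators. These analyses take $f\in\Hc$, which almost surely fails for a GP of infinite rank. Burt et al.\ (2019) and Nieman et al.\ (2022) instead bounded a Kullback--Leibler divergence between posteriors. Song et al.\ (2025), with conditions modeled on those of Gu and of Meng et al., stated the rate for a GP in terms of the energy distance of the knots. This led them to recommend support points (Mak and Joseph, 2018). Bianco and Klein (2026) built on their theorem.

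In this study, we reduce that theorem to two inequalities. Write $V(\eta)=\int\eta^2\,dF$, and let $R_n=\E V(\hat f_c-f)$ be the Bayes risk from $n$ observations. Then
\begin{equation}
V(\tilde f_c-\hat f_c)\le 6\lambda J(\hat f_c)
\qquad\text{and}\qquad
\E\{\lambda J(\hat f_c)\}\le R_{n-1}. \label{eq:two}
\end{equation}
The first holds whenever the locations and the knots both represent $F$ well, and the second always holds. Since $\hat f_c$ is optimal, $R_n$ is at most the risk of any convenient estimator. Neither prediction is linearized or split into bias and variance, no cross terms arise, and $J(f)$ never appears. The only tail bound used is Markov's inequality.

The individual tools are known. The comparison of norms in Step 4 of the proof, and the use of a residual that vanishes at the knots, come from Gu's scheme. The integration bound for the energy distance is that of Mak and Joseph (2018), based on the Fourier formula in Sz\'ekely and Rizzo (2013). The best-approximation property of $\tilde f_c$ is C\'ea's lemma, stated for Nystr\"om subspaces by Filipovic and Tissot-Daguette (2026, Proposition 3.9). The relation between the posterior covariance and the hat matrix is in Wahba (1983). Comparisons of a Bayes risk with the risk of a series estimator, or with the in-sample risk, are familiar from average-case analysis and learning curves (Ritter, 2000; Opper and Vivarelli, 1999). Our contribution is to combine these tools through \eqref{eq:two}, and we prove each one where it is used. The supplement containing the proof of Song et al.\ was not available to us, so our comparison is with the arguments listed above.

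Section 2 states the convergence rates. Section 3 examines the derivative condition and treats Mat\'ern covariances, and Section 4 concludes. All proofs are in the appended Supplementary Materials. Section S1 alone is the complete proof of the main theorem.

\section{Convergence Rates of Low-Rank Predictions}
\subsection{Known covariance function}
Throughout, $\tau^2>0$ is constant, $c$ is continuous, and $f$ is a jointly measurable version of the process. As in Song et al.\ (2025), $c$ has the Mercer expansion
\[
c(x,x')=\sum_r\rho_r^{-1}\phi_r(x)\phi_r(x'),\qquad x,x'\in\X,
\]
with $0<\rho_1\le\rho_2\le\cdots$ and continuous $\phi_r$ that are orthonormal in $\mathcal{L}_2(F)$. The sum may be finite. Every $\eta\in\Hc$ is a uniformly convergent series $\sum_r\eta_r\phi_r$, and $J(\eta)=\sum_r\rho_r\eta_r^2$. Let $H^p(\X)$ be the space of restrictions to $\X$ of the Sobolev space $H^p(\mathbb{R}^d)$, with the quotient norm, and put $W=H^{(d+1)/2}(\X)$. Their regularity conditions are the following.
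\begin{itemize}
\item[{[R1]}] $\X$ is compact, with a Lipschitz boundary and the interior cone property.
\item[{[R2]}] There are $\beta>0$ and $\gamma>1$ such that $\rho_r>\beta r^\gamma$ for all $r$.
\item[{[R3]}] $\sup_{r,s}V(\phi_r\phi_s)<\infty$, and $\phi_r\phi_s\in W$ for all $r,s$.
\end{itemize}

Let $F_n$ and $F_k^*$ be the empirical distributions of the locations and of the knots. The energy distance between distributions $G$ and $G'$ on $\X$ is
\[
E(G,G')=-\iint|x-x'|\,d(G-G')(x)\,d(G-G')(x').
\]
We measure the size of the derivatives in [R3] by
\[
S_n=\sum_{r,s}w_rw_s\|\phi_r\phi_s\|_W^2,\qquad w_r=(1+\lambda\rho_r)^{-1}.
\]

\begin{Theorem}[Convergence rate of $\tilde f_c$]\label{thm:main}
Assume [R1] and [R2].
\begin{itemize}
\item[(i)] $R_n=O\{n^{-(1-1/\gamma)}\}$, and hence $V(\hat f_c-f)=O_p\{n^{-(1-1/\gamma)}\}$.
\item[(ii)] Assume also [R3] and $\gamma>2$. For any knots in $\X$ such that $S_nE(F,F_k^*)\to0$ in probability,
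\begin{equation}
V(\tilde f_c-f)=O_p(R_{n-1})=O_p\{n^{-(1-1/\gamma)}\}. \label{eq:rate}
\end{equation}
\item[(iii)] If $\|\phi_r\phi_s\|_W$ is bounded in $r$ and $s$, then $S_n=O(n^{2/\gamma})$. In this case, and whenever $S_n=O(n^{2/\gamma})$, the condition on the knots in (ii) follows from
\[
n^{2/\gamma}E(F,F_k^*)\to0\quad\text{in probability}.
\]
\end{itemize}
\end{Theorem}

Parts (i)--(iii) give Theorem 1 of Song et al.\ (2025), with the same rate, range of $\gamma$ and condition on the knots, when both halves of [R3] are read uniformly in $r$ and $s$. Their printed condition does not say how large the derivatives may be. We do not prove the statement with no bound on them, because it is false (Proposition~\ref{prop:R3}).

Theorem~\ref{thm:main} also gives somewhat more. Part (i) needs neither [R3] nor $\gamma>2$. The knots may depend on the responses and need not be data locations, so support points are covered. Finally, \eqref{eq:rate} compares $\tilde f_c$ with the actual Bayes risk, even when the exponent in [R2] is not sharp.

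\subsection{Estimated covariance function}
Now let the predictions use a fixed working covariance $\hat c$, while $f\sim\mathrm{GP}(0,c)$. The first inequality in \eqref{eq:two} is deterministic and still applies. Some link between $c$ and $\hat c$ is needed, and we assume that they share their eigenfunctions.

\begin{Theorem}[Convergence rate of $\tilde f_{\hat c}$]\label{thm:mis}
Assume [R1] and [R3]. Let $c$ and $\hat c$ have the same eigenfunctions $\phi_r$, with eigenvalues $O(r^{-\gamma})$ for $c$ and of exact order $r^{-\hat\gamma}$ for $\hat c$, where $\gamma>1$ and $\hat\gamma>2$. Then
\[
V(\hat f_{\hat c}-f)=O_p\big[n^{-\{\min(\hat\gamma,\gamma)-1\}/\hat\gamma}\big].
\]
The same rate holds for $\tilde f_{\hat c}$ if $S_nE(F,F_k^*)\to0$ in probability, where $S_n$ is computed from $\hat c$.
\end{Theorem}

This is the rate in Theorem 2 of Song et al.\ (2025). Their assumption on the norm of $f$ in the space of $\hat c$ is not used.

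\section{Examples}
\subsection{The derivative condition}
The next result explains why Theorem~\ref{thm:main} keeps track of $S_n$.

\begin{Proposition}[Two readings of the derivative condition]\label{prop:R3}
\leavevmode
\begin{itemize}
\item[(a)] Let $F$ be uniform on $[0,1]$ and $c(x,x')=1+2\sum_{j\ge1}j^{-4}\cos(\pi jx)\cos(\pi jx')$. Then [R1]--[R3] hold with $\gamma=4$. There are knots $D_k^*\subset\{x_i\}_{i=1}^n$ such that $n^{1/2}E(F,F_k^*)\to0$ almost surely, but $n^{3/4}V(\tilde f_c-f)\to\infty$ in probability.
\item[(b)] Under [R1], if $\sup_{r,s}\|\phi_r\phi_s\|_W<\infty$, then $c$ has finite rank.
\end{itemize}
\end{Proposition}

The averaged bound $S_n=O(n^{2/\gamma})$ does admit infinite rank. For example, take the cosine basis in (a) with $\rho_r=r^{2\gamma}$ and $\gamma>2$. Then $\|\phi_r\phi_s\|_W^2=O(r^2+s^2)$, $\sum_rw_r=O\{n^{1/(2\gamma)}\}$ and $\sum_rr^2w_r=O\{n^{3/(2\gamma)}\}$, which gives the bound.

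\subsection{Mat\'ern covariance and support points}
For Mat\'ern covariances, the same proof needs no assumption on eigenfunctions. By $k$ support points of a distribution $G$ we mean points of $\X$ that minimize $E(G,F_k^*)$, with repetitions allowed.

\begin{Theorem}[Mat\'ern covariance]\label{thm:matern}
Let $\X$ be the closure of a bounded Lipschitz domain, and let $F$ have a density bounded away from zero on $\X$. Let $c$ be a Mat\'ern covariance with smoothness $\nu>d/2$, and put $\gamma=1+2\nu/d$. Let $G$ be $F$ or $F_n$. Then \eqref{eq:rate} holds if
\[
n^{(2+1/d)/\gamma}E(G,F_k^*)\to0\quad\text{in probability}.
\]
Support points of $G$ satisfy this condition when $k/n^{(2d+1)/\{(d+1)\gamma\}}\to\infty$.
\end{Theorem}

Since $(2d+1)/(d+1)<2$, the number $k\gg n^{2/\gamma}$ of support points recommended by Song et al.\ (2025) is sufficient for these covariances.

\section{Discussion}
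The loss from restricting a GP prediction to well-placed knots is at most a constant times the penalty of the full prediction. Under the GP model, the mean of that penalty is at most a Bayes risk. The energy distance serves only to verify that the knots are well placed, and this is the one step that involves the derivatives in [R3]. We do not claim that the exponents in the conditions of Theorem~\ref{thm:matern} are sharp. Its last assertion concerns exact minimizers; for numerically computed support points, $E(F_n,F_k^*)$ can be evaluated directly.

\bigskip
\begin{center}{\Large\bf Supplementary Materials}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

We write $\hat f$ and $\tilde f$ for the two predictions, and $a\preceq b$ when $a$ is at most a constant times $b$.

\section{Proof of Theorem~\ref{thm:main}}

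\paragraph{Step 1: the Bayes risk.}
Put $f_r=\int f\phi_r\,dF$. Then $\E f_r^2=\rho_r^{-1}$ and $\E V(f)=\sum_r\rho_r^{-1}$. Given $f$, the statistic $\bar f_r=n^{-1}\sum_iy_i\phi_r(x_i)$ is an average of independent, identically distributed variables with mean $f_r$. Hence, with $\kappa=\tau^2+\max_xc(x,x)$,
\[
\E(\bar f_r-f_r)^2\le n^{-1}\E\{y_1^2\phi_r(x_1)^2\}\le\kappa/n.
\]
As a conditional mean, $\hat f$ has no larger risk than $\sum_{r\le m}\bar f_r\phi_r$. Taking $m=\lceil n^{1/\gamma}\rceil$ gives
\[
R_n\le\frac{\kappa m}{n}+\sum_{r>m}\rho_r^{-1}\preceq n^{-(1-1/\gamma)}.
\]
With Markov's inequality, this proves (i). The same $m$ gives
\begin{equation}
\sum_rw_r\le m+\lambda^{-1}\sum_{r>m}\rho_r^{-1}\preceq n^{1/\gamma}, \label{eq:N}
\end{equation}
which proves (iii).

\paragraph{Step 2: the penalty.}
Let $\bK=\bC+\tau^2\mathbf{I}_n$, the covariance of $\by$ given the locations. Since $J(\hat f)=\by^\top\bK^{-1}\bC\bK^{-1}\by$, we have $\E J(\hat f)=\E\,\mathrm{tr}(\bC\bK^{-1})$. The covariance of $\{f(x_i)\}_{i=1}^n$ given $D$ is $\bC-\bC\bK^{-1}\bC=\tau^2\bC\bK^{-1}$. Therefore
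\begin{equation}
\E\{\lambda J(\hat f)\}=\frac1n\sum_{i=1}^n\E\{\hat f(x_i)-f(x_i)\}^2\le R_{n-1}. \label{eq:penalty}
\end{equation}
For the inequality, note that $\hat f(x_i)$ predicts $f(x_i)$ at least as well as the prediction built from the other $n-1$ observations. The latter has risk $R_{n-1}$, because $x_i\sim F$ is independent of those observations and of $f$. Discarding an observation also shows that $R_n\le R_{n-1}$.

\paragraph{Step 3: the projection.}
For a distribution $G$ on $\X$, define
\[
\|\eta\|_G^2=\int\eta^2\,dG+\lambda J(\eta),\qquad
\Delta(G)=\sup_{\eta\in\Hc,\ \|\eta\|_F\le1}\Big|\int\eta^2\,d(G-F)\Big|.
\]
Let $A_n$ be the event that $\Delta(F_n)\le1/2$ and $\Delta(F_k^*)\le1/2$. On $A_n$, both $\|\eta\|_{F_n}^2$ and $\|\eta\|_{F_k^*}^2$ lie between $\frac12\|\eta\|_F^2$ and $\frac32\|\eta\|_F^2$.

With $\boldsymbol\alpha=\bK^{-1}\by$, we have $\hat f=\sum_i\alpha_ic(\cdot,x_i)$ and $y_i-\hat f(x_i)=\tau^2\alpha_i$. Thus
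\begin{equation}
\frac1n\sum_i\{y_i-\hat f(x_i)\}\eta(x_i)=\lambda\langle\hat f,\eta\rangle,\qquad\eta\in\Hc, \label{eq:normal}
\end{equation}
and expanding the squares gives $L(\eta)=L(\hat f)+\|\eta-\hat f\|_{F_n}^2$. The same computation in $\Hc_k^*$, whose reproducing kernel is $\tilde c$, shows that $\tilde f$ minimizes $L$ there. So $\tilde f$ is the element of $\Hc_k^*$ nearest to $\hat f$ in $\|\cdot\|_{F_n}$.

Let $P$ be the orthogonal projection onto $\Hc_k^*$ for $\langle\cdot,\cdot\rangle$, and put $u=\hat f-P\hat f$. Then $J(u)\le J(\hat f)$, and $u(x_j^*)=\langle u,c(\cdot,x_j^*)\rangle=0$ at every knot. On $A_n$,
\begin{equation}
V(\tilde f-\hat f)\le2\|\tilde f-\hat f\|_{F_n}^2\le2\|u\|_{F_n}^2\le3\|u\|_F^2\le6\|u\|_{F_k^*}^2=6\lambda J(u)\le6\lambda J(\hat f). \label{eq:chain}
\end{equation}
Hence $V(\tilde f-f)\le2V(\hat f-f)+12\lambda J(\hat f)$ on $A_n$. By Step 2 and Markov's inequality, for every $M>0$,
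\begin{equation}
\Pr\{V(\tilde f-f)>MR_{n-1}\}\le14/M+\Pr(A_n^c). \label{eq:tail}
\end{equation}

\paragraph{Step 4: the event $A_n$.}
Since $\|\eta\|_F^2=\sum_r\eta_r^2/w_r$, expanding $\eta^2$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}
\Delta(G)^2\le\sum_{r,s}w_rw_s\Big\{\int\phi_r\phi_s\,d(G-F)\Big\}^2. \label{eq:HS}
\end{equation}
For $G=F_n$, each integral is a centered sample mean, so
\begin{equation}
\E\Delta(F_n)^2\le n^{-1}\sum_{r,s}w_rw_sV(\phi_r\phi_s). \label{eq:Fn}
\end{equation}
By [R3] and \eqref{eq:N}, this is $O(n^{2/\gamma-1})$, which tends to zero because $\gamma>2$.

To treat the knots, let $\mu=G-G'$ for distributions $G,G'$ on $\X$, and put $\hat\mu(\omega)=\int e^{i\omega^\top x}d\mu(x)$. By rotation and scaling, $\int\{1-\cos(\omega^\top z)\}|\omega|^{-d-1}d\omega=b_d|z|$ for a constant $0<b_d<\infty$. Put $z=x-x'$ and integrate against $d\mu(x)\,d\mu(x')$. As $\mu$ has total mass zero,
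\[
\int|\hat\mu(\omega)|^2|\omega|^{-d-1}d\omega=b_dE(G,G').
\]
If $g(x)=\int e^{i\omega^\top x}a(\omega)\,d\omega$ on $\X$ with $a$ integrable, the Cauchy--Schwarz inequality now gives
\begin{equation}
\Big|\int g\,d\mu\Big|^2=\Big|\int a\hat\mu\,d\omega\Big|^2\le b_dE(G,G')\int|a(\omega)|^2|\omega|^{d+1}d\omega. \label{eq:KH}
\end{equation}
Every function in $H^{(d+1)/2}(\mathbb{R}^d)$ has such a representation, since $(d+1)/2>d/2$. Taking the infimum over extensions of $g\in W$ yields $|\int g\,d\mu|^2\preceq\|g\|_W^2E(G,G')$. With $g=\phi_r\phi_s$ in \eqref{eq:HS},
\[
\Delta(F_k^*)^2\preceq S_nE(F,F_k^*)\to0\quad\text{in probability}.
\]
Thus $\Pr(A_n^c)\to0$, and \eqref{eq:tail} proves (ii). \hfill$\square$

\section{Proof of Theorem~\ref{thm:mis}}
Here $\Hc$, $J$, $\rho_r$ and $w_r$ refer to $\hat c$. Step 4, \eqref{eq:normal} and \eqref{eq:chain} do not involve the law of $f$, so they remain valid, with $\hat\gamma$ in place of $\gamma$. Put $\gamma_0=\min(\gamma,\hat\gamma)$ and $m=\lceil n^{1/\hat\gamma}\rceil$. By \eqref{eq:chain}, it suffices to prove $V(\hat f-f)+\lambda J(\hat f)=O_p(m^{1-\gamma_0})$.

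Let $g=\sum_{r\le m}f_r\phi_r$ and $v=\hat f-g$. Define $b,\zeta\ge0$ by
\[
b^2=\int(f-g)^2dF_n+\lambda J(g),\qquad
\zeta^2=\sum_rw_r\Big\{\frac1n\sum_i\epsilon_i\phi_r(x_i)\Big\}^2.
\]
Then $\E\zeta^2=\lambda\sum_rw_r\preceq m^{1-\hat\gamma}\le m^{1-\gamma_0}$. Since $\E f_r^2\preceq r^{-\gamma_0}$,
\[
\E b^2=\E\{V(f-g)+\lambda J(g)\}\preceq\sum_{r>m}r^{-\gamma_0}+\frac1n\sum_{r\le m}r^{\hat\gamma-\gamma_0}\preceq m^{1-\gamma_0}.
\]
Taking $\eta=v$ in \eqref{eq:normal} and using the Cauchy--Schwarz inequality gives
\[
\|v\|_{F_n}^2=\frac1n\sum_i\epsilon_iv(x_i)+\int(f-g)v\,dF_n-\lambda\langle g,v\rangle\le\zeta\|v\|_F+b\|v\|_{F_n}.
\]
With probability tending to one, $\Delta(F_n)\le1/2$, and then this implies $\|v\|_F\le2(\zeta+b)$. Finally,
\[
V(\hat f-f)+\lambda J(\hat f)\le2\|v\|_F^2+2\{V(f-g)+\lambda J(g)\}=O_p(m^{1-\gamma_0}).
\]
This completes the proof. \hfill$\square$

\section{Proofs for Section 3}

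\paragraph{Proof of Proposition~\ref{prop:R3}(a).}
The eigenfunctions $1$ and $\sqrt2\cos(\pi jx)$ are smooth and uniformly bounded, and $\rho_r\ge r^4/16$. So [R1]--[R3] hold. The classical Fourier series
\[
\sum_{j\ge1}\frac{\cos j\theta}{j^4}=\frac{\pi^4}{90}-\frac{\pi^2\theta^2}{12}+\frac{\pi|\theta|^3}{12}-\frac{\theta^4}{48},\qquad|\theta|\le2\pi,
\]
shows that $c(x,x')=Q(x,x')+\pi^4|x-x'|^3/12$ for a polynomial $Q$ of degree four.

Let $h=n^{-0.18}$, with $n$ so large that $2h<1$. Take as knots all $x_i\in[h,2h]$ and those $x_i>2h$ whose index $i$ is even. Let $G$ have density $0$, $2$ and $1$ on $[0,h)$, $[h,2h]$ and $(2h,1]$, respectively, and identify distributions with their distribution functions. Apply the Dvoretzky--Kiefer--Wolfowitz inequality and the Borel--Cantelli lemma to the full sample and to its even-indexed half. Almost surely, uniformly in $x$,
\[
(2/n)\#\{j:x_j^*\le x\}=G(x)+O\{(\log n/n)^{1/2}\}.
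\]
Dividing by the value at $x=1$ gives $\sup|F_k^*-G|=O\{(\log n/n)^{1/2}\}$. Also $|F-G|\le h$ on $[0,2h]$, and $F=G$ elsewhere. In one dimension the energy distance is twice the squared $\mathcal{L}_2$ distance between the distribution functions. Hence, almost surely,
\[
E(F,F_k^*)=O(h^3+\log n/n)=O(n^{-0.54}).
\]

All knots are at least $h$, so on $[0,h]$ the prediction $\tilde f$ is a polynomial of degree at most four. Let $\psi$ be the Legendre polynomial of degree five on $[0,1]$, normalized in $\mathcal{L}_2$, and put $\psi_h(x)=h^{-1/2}\psi(x/h)$. Then
\[
V(\tilde f-f)\ge\Big\{\int_0^h(f-\tilde f)\psi_h\,dx\Big\}^2=\Big(\int_0^hf\psi_h\,dx\Big)^2.
\]
The last integral is a centered Gaussian variable. The polynomial $Q$ contributes nothing to its variance, which by scaling is $b_0h^4$ for a constant $b_0$. We have $b_0>0$, because the cosine basis is complete and all eigenvalues are positive. Thus $n^{3/4}V(\tilde f-f)\ge b_0n^{0.03}\xi_n^2$ with $\xi_n\sim\mathcal{N}(0,1)$, which tends to infinity in probability. \hfill$\square$

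\paragraph{Proof of Proposition~\ref{prop:R3}(b).}
Suppose that there are infinitely many $\phi_r$. The embedding $W\subset C(\X)$ is compact, so the products $\phi_r\phi_s$ form a relatively compact subset of $C(\X)$. For fixed $s$, they tend weakly to zero in $\mathcal{L}_2(F)$ as $r\to\infty$, and therefore $V(\phi_r\phi_s)\to0$. Along a subsequence, $\phi_r^2$ converges uniformly to some $g$ with $\int g\,dF=1$. It follows that $\int g\phi_s^2\,dF=0$ for every $s$. Letting $s$ run through the same subsequence gives $\int g^2dF=0$, a contradiction. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:matern}.}
Put $p=\nu+d/2=\gamma d/2$ and $t=(d+1)/2<p$. We use two standard facts. First, $\Hc=H^p(\X)$ with equivalent norms (Wendland, 2005, Chapter 10). Second, there is one linear extension operator that is bounded both from $\mathcal{L}_2(\X)$ to $\mathcal{L}_2(\mathbb{R}^d)$ and from $H^p(\X)$ to $H^p(\mathbb{R}^d)$ (Rychkov, 1999).

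Let $\lambda>0$ be arbitrary and $\|\eta\|_F\le1$. By these facts and the lower bound on the density, $\eta(x)=\int e^{i\omega^\top x}a(\omega)\,d\omega$ on $\X$, with $\int(1+\lambda|\omega|^{2p})|a|^2d\omega\preceq1$. The Cauchy--Schwarz inequality and the bound $(\lambda|\omega|^{2p})^{t/p}\le1+\lambda|\omega|^{2p}$ give, respectively,
\begin{equation}
\|a\|_1\preceq\lambda^{-d/(4p)},\qquad\big\||\omega|^ta\big\|_2\preceq\lambda^{-t/(2p)}. \label{eq:a}
\end{equation}
The first bound shows that, uniformly in $x$ and $\lambda$,
\[
\sum_rw_r\phi_r(x)^2=\sup_{\|\eta\|_F\le1}\eta(x)^2\preceq\lambda^{-1/\gamma}.
\]
Integrating at $\lambda=1/\rho_j$ gives $j/2\preceq\rho_j^{1/\gamma}$, which is [R2]. Now return to $\lambda=\tau^2/n$. The right side of \eqref{eq:Fn} equals $n^{-1}\int(\sum_rw_r\phi_r^2)^2dF\preceq n^{2/\gamma-1}$, so $\Delta(F_n)\to0$ in probability.

The function $\eta^2$ is represented by the convolution $a*a$. Since $|\omega|^t\le2^t(|\omega'|^t+|\omega-\omega'|^t)$, Young's inequality and \eqref{eq:a} give $\||\omega|^t(a*a)\|_2\preceq\lambda^{-(2d+1)/(4p)}$. By \eqref{eq:KH} and the triangle inequality,
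\[
\Delta(F_k^*)\preceq\Delta(G)+\{n^{(2+1/d)/\gamma}E(G,F_k^*)\}^{1/2}\to0\quad\text{in probability}.
\]
Now \eqref{eq:tail} and Step 1 give \eqref{eq:rate}.

It remains to show that support points of any distribution $G$ on $\X$ satisfy $E(G,F_k^*)\preceq k^{-1-1/d}$, uniformly in $G$. We use the usual stratification argument of discrepancy theory; see Colasanto et al.\ (2026) for sharp bounds of this type. Divide a cube containing $\X$ into $q^d$ equal cells, where $q=\lceil k^{1/d}\rceil$, and order them so that consecutive cells are adjacent. Collect the mass of $G$ in this order in portions of $1/k$, splitting the mass of a cell when necessary. This writes $G=k^{-1}\sum_{j=1}^kG_j$, where the distribution $G_j$ lives on $\ell_j$ consecutive cells and $\sum_j\ell_j\le q^d+k$.

Draw $x_j^*,x_j'\sim G_j$, all independently. The measures $\delta_{x_j^*}-G_j$ are independent and centered, so the cross terms in the energy distance have mean zero. Hence
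\[
\E E(G,F_k^*)=k^{-2}\sum_j\E|x_j^*-x_j'|\preceq k^{-2}\sum_j\ell_j/q\preceq k^{-1-1/d}.
\]
The minimum over all knot sets is no larger than this mean. \hfill$\square$

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Banerjee, S., Gelfand, A. E., Finley, A. O., and Sang, H. (2008), ``Gaussian predictive process models for large spatial data sets,'' \emph{Journal of the Royal Statistical Society, Series B}, 70, 825--848.

Bianco, N., and Klein, N. (2026), ``Scalable and robust spatial prediction via multi-resolution ensembles of predictive processes,'' arXiv:2603.19977.

Burt, D. R., Rasmussen, C. E., and van der Wilk, M. (2019), ``Rates of convergence for sparse variational Gaussian process regression,'' \emph{International Conference on Machine Learning}; arXiv:1903.03571.

Colasanto, F., Focardi, M., Fornasier, M., and Mattesini, F. (2026), ``Sharp rates of MMD empirical estimation with power kernels,'' arXiv:2605.18497.

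Filipovic, D., and Tissot-Daguette, V. (2026), ``A kernel framework for linear operator equations,'' arXiv:2611.31626.

Gu, C. (2013), \emph{Smoothing Spline ANOVA Models} (2nd ed.), Springer.

Gu, C., and Kim, Y.-J. (2002), ``Penalized likelihood regression: general formulation and efficient approximation,'' \emph{Canadian Journal of Statistics}, 30, 619--628.

Mak, S., and Joseph, V. R. (2018), ``Support points,'' \emph{The Annals of Statistics}, 46, 2562--2592.

Meng, C., Zhang, X., Zhang, J., Zhong, W., and Ma, P. (2020), ``More efficient approximation of smoothing splines via space-filling basis selection,'' \emph{Biometrika}, 107, 723--735.

Nieman, D., Szabo, B., and van Zanten, H. (2022), ``Contraction rates for sparse variational approximations in Gaussian process regression,'' \emph{Journal of Machine Learning Research}, 23; arXiv:2109.10755.

Opper, M., and Vivarelli, F. (1999), ``General bounds on Bayes errors for regression with Gaussian processes,'' \emph{Advances in Neural Information Processing Systems}, 11.

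Ritter, K. (2000), \emph{Average-Case Analysis of Numerical Problems}, Lecture Notes in Mathematics 1733, Springer.

Rudi, A., Camoriano, R., and Rosasco, L. (2015), ``Less is more: Nystr\"om computational regularization,'' \emph{Advances in Neural Information Processing Systems}, 28.

Rychkov, V. S. (1999), ``On restrictions and extensions of the Besov and Triebel--Lizorkin spaces with respect to Lipschitz domains,'' \emph{Journal of the London Mathematical Society}, 60, 237--257.

Song, Y., Dai, W., and Genton, M. G. (2025), ``Large-scale low-rank Gaussian process prediction with support points,'' \emph{Journal of the American Statistical Association}; arXiv:2207.12804.

Sz\'ekely, G. J., and Rizzo, M. L. (2013), ``Energy statistics: a class of statistics based on distances,'' \emph{Journal of Statistical Planning and Inference}, 143, 1249--1272.

Wahba, G. (1983), ``Bayesian `confidence intervals' for the cross-validated smoothing spline,'' \emph{Journal of the Royal Statistical Society, Series B}, 45, 133--150.

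Wendland, H. (2005), \emph{Scattered Data Approximation}, Cambridge University Press.

\endgroup
\end{document}
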